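\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\aname}{{\tt DoCoM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bw}{\bar{\omega}}
\newcommand{\InitG}{\overline{G}_0}
\newcommand{\Xin}{X^{\mathrm{in}}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\Pot}{\mathcal{V}}
\newcommand{\prog}{\mathrm{prog}}
\allowdisplaybreaks

\title{\aname{} Revisited: Tight Rates for Compressed Decentralized Optimization\\ with and without Bounded Variance}
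\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens and extends the convergence theorem for \aname, the compressed, variance-reduced gradient tracking algorithm of Yau and Wai. Consider $n$ agents, spectral gap $\rho$, a $\delta$-contractive compressor and mean-square smooth losses. We first show that \aname, with no change to its updates, attains $\E\|\nabla f\|^2\le\epsilon^2$ in $\BO(\sigma/(n\epsilon^3)+1/(\delta\rho\epsilon^2))$ iterations. The best earlier bound for a method of this family has $\rho^{-3}$ in the second term and contains a further mixed term. We prove that $1/(\delta\rho)$ is the true factor for \aname{} on every network. We then remove the bounded variance assumption. A single-loop variant keeps the same mean-square guarantee when the noise has only a $p$th moment, $1<p\le2$, and also when that moment is bounded only at the initial point. In both cases its cost matches lower bounds for zero-respecting algorithms, up to constants depending on $p$ and an additive warm-up. All upper bounds follow from one small-gain argument.
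\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ agents minimize the average of their losses by exchanging messages along the edges of a graph. The cost depends on the gradient noise, on the spectral gap $\rho$ of the graph and, when messages are compressed, on the quality $\delta$ of the compressor. The \aname{} algorithm of Yau and Wai \cite{docom} combines compressed gradient tracking with momentum-based variance reduction. Under mean-square smoothness and bounded variance, it finds an $\epsilon$-stationary point with $\BO(\epsilon^{-3})$ samples, however heterogeneous the data.

The exponent of $\epsilon$ is optimal \cite{arjevani}, but two issues remain. The first is the network. The analysis in \cite{docom} requires a consensus step size of order $\delta\rho$ and a learning rate of order at most $\delta\rho^3$. The factor $\rho^{-3}$ also appears for {\tt BEER} \cite{beer} and {\tt MoTEF} \cite{motef}, and the authors of \cite{motef} ask whether it belongs to compressed tracking or to its analysis. The second is the noise. A uniform variance bound excludes heavy tails, and it fails even for least squares. We therefore ask:
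\begin{center}
\emph{How fast does \aname{} really converge, and what can be achieved when the variance is not bounded?}
\end{center}
Our answers are as follows; see also Table~\ref{tab:compare}.
\begin{itemize}
\item We give a tight analysis of the unmodified algorithm. Its consensus step size can be of order $\delta$, independent of $\rho$. The network factor drops to $1/(\delta\rho)$, and all terms that mix the noise level with $\delta$ or $\rho$ disappear (Theorem~\ref{th:main}). On every network, no stable choice of step sizes does better (Theorem~\ref{th:tight}).
\item We extend the theorem to noise of infinite variance, and to noise that is controlled at the initial point only (Corollary~\ref{cor:main}). The criterion remains the \emph{second} moment of the gradient norm, and the speedup remains linear in $n$.
\item We give a single-loop gossip step that lowers the network factor to $1/(\delta\sqrt\rho)$, with no multiplicative logarithm and with $\BO(1)$ samples per iteration. Under each of the noise models, the resulting cost matches a lower bound (Theorem~\ref{th:lower}).
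\end{itemize}

\begin{table}[t]
\centering\small
\caption{\textbf{Per-agent cost (samples plus compressed exchanges) of reaching $\E\|\nabla f\|^2\le\epsilon^2$.} Constants, $L$, $\Delta$, $\InitG$ and $\bw$ are suppressed, as are initial batches for the earlier results and the additive warm-up for the last two rows. Here $p'=p/(p-1)$. Rows marked $\dagger$ do not assume mean-square smoothness.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
\bfseries Algorithm & \bfseries Cost & \bfseries Noise\\\hline
{\tt BEER}$^\dagger$ \cite{beer} & $\frac{\sigma^2}{\delta^2\rho^3\epsilon^4}+\frac1{\delta\rho^3\epsilon^2}$ & bounded variance\\
{\tt CED-EF}$^\dagger$ \cite{cedef} & $\frac{\sigma^2}{n\epsilon^4}+\frac{\sigma}{\delta\rho\epsilon^3}+\dots+\frac1{\delta\rho^2\epsilon^2}$ & bounded variance\\
\aname, as reported in \cite{docom} & $\frac{\sigma^3}{n\epsilon^3}+\frac{n}{\delta^2\rho^4\epsilon^2}+\frac{n^{1.25}\sigma^{1.5}}{\delta^{2.25}\rho^{4.5}\epsilon^{1.5}}$ & bounded variance\\
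{\tt MoTEF-VR} \cite{motef} & $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^{2/3}}{n^{2/3}\delta^{1/3}\rho^{2/3}\epsilon^{8/3}}+\frac1{\delta\rho^3\epsilon^2}$ & bounded variance\\\hline
\aname, this paper & $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\rho\epsilon^2}$ & bounded variance\\
Damped variant, this paper & $\frac{\sigma^{p'/2}}{n\epsilon^{2+p'/2}}+\frac{\sigma^{p'}}{n\epsilon^{p'}}+\frac1{\delta\sqrt\rho\,\epsilon^2}$ & $p$th moment\\
Damped variant, this paper & $\frac{1}{n\epsilon^{4}}+\frac{\sigma^{p'}}{n\epsilon^{p'}}+\frac1{\delta\sqrt\rho\,\epsilon^2}$ & $p$th moment at $\theta^0$ only\\\hline
\end{tabular}
\end{table}

\paragraph{Related Works}
The gossip step of \aname{} comes from {\tt CHOCO-Gossip} \cite{choco}, whose known rate is $1/(\delta\rho^2)$. {\tt PowerGossip} \cite{power} obtains $1/(\delta\rho)$ for a special class of linear compressors. Without compression, a sharper dependence of gradient tracking on $\rho$ was found in \cite{kls}, and loopless acceleration in \cite{ogt}. Momentum was added to compressed gossip in \cite{scg}, under a restriction on $\delta$. The closest result to our damped gossip step is {\tt Ascent-gossip} \cite{ascent}, developed for online learning. It repeats the compression inside each Chebyshev step and needs $\BO(\log(1/\rho)/(\delta\sqrt\rho))$ exchanges per constant contraction. Thus the order $1/(\delta\sqrt\rho)$ is already known for averaging, up to a logarithm.

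Our gradient estimator belongs to the family of \cite{sarah,storm,hybrid}. On a single machine, variance reduction under heavy tails is studied in \cite{lzz,fradin}, with lower bounds in \cite{fradin}, and the $\epsilon^{-4}$ barrier for growing variance under mean-square smoothness is due to \cite{fazla}. Decentralized methods for heavy tails, without compression or variance reduction, appear in \cite{wll,armacki}. We know of no earlier guarantee of the $\epsilon^{-3}$ type that covers a network, compression and infinite variance together. Our proofs use the small-gain viewpoint of \cite{diging} and, as in \cite{ef21}, bound compression errors by increments.

\paragraph{Notations}
Local vectors are stacked as the rows of $n\times d$ matrices. A bar denotes the average row, and $A_o=(\I-\frac1n\mathbf 1\mathbf 1^\top)A$. For sequences of random matrices $A^t$ and vectors $a^t$, we write $\partial A^t=A^{t+1}-A^t$ and
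\[
\nT{A}^2=\frac1{nT}\sum_{t=0}^{T-1}\E\|A^t\|_F^2,\qquad \nT{a}^2=\frac1T\sum_{t=0}^{T-1}\E\|a^t\|^2 .
\]

\section{Problem Setup \& Background}
The agents, $n\ge2$ in number, seek a stationary point of $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\RR^d\to\RR$ is differentiable. They start at a common point $\theta^0$ with $f(\theta^0)-\inf f\le\Delta$. Agent $i$ draws independent samples $\zeta$ from its own distribution and evaluates a vector field $\nabla f_i(\cdot\,;\zeta)$ with mean $\nabla f_i$.

\begin{assumption}\label{ass:lips}
For all $i,\theta,\theta'$, we have $\E\|\nabla f_i(\theta;\zeta)-\nabla f_i(\theta';\zeta)\|^2\le L^2\|\theta-\theta'\|^2$.
\end{assumption}
\begin{assumption}\label{ass:mix}
The matrix $\W$ is symmetric, vanishes off the edges and the diagonal, and satisfies $\W\mathbf 1=\mathbf 1$. The eigenvalues of $\I-\W$ on $\mathbf 1^\perp$ lie in $[\rho,\bw]$, where $0<\rho\le\bw\le2$.
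\end{assumption}
\begin{assumption}\label{ass:stoc}
For some $p\in(1,2]$ and all $i,\theta$, we have $\E\|\nabla f_i(\theta;\zeta)-\nabla f_i(\theta)\|^p\le\sigma^p$.
\end{assumption}
\begin{assumption}\label{ass:comp}
For some $\delta\in(0,1]$ and all $x$, the compressor satisfies $\E\|\Q(x)-x\|^2\le(1-\delta)\|x\|^2$. Each exchange uses fresh randomness, which may be correlated across agents.
\end{assumption}
The assumptions of \cite{docom} imply these with $p=2$. By Jensen's inequality, every $\nabla f_i$ is $L$-Lipschitz. We will also consider the case where Assumption~\ref{ass:stoc} holds at $\theta^0$ only. An example is least squares with bounded features and heavy-tailed labels.

\paragraph{The Gossip Step of \aname}
We call a \emph{tracker} any protocol that starts from a matrix $\Xin$, receives inputs $U^0,U^1,\dots$, and produces $X^0,X^1,\dots$ with one compressed exchange per step. Its purpose is to keep every row of $X^t$ near the average of $\Xin+\sum_{j<t}U^j$. Inputs are square integrable and may depend on the past. \aname{} uses the \emph{plain tracker}: with $K=\gamma(\I-\W)$, $X^0=\Xin$ and $\widehat Y^0=0$,
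\begin{equation}\label{eq:plain}
Y^t=X^t+U^t,\qquad \widehat Y^{t+1}=\widehat Y^t+\Q(Y^t-\widehat Y^t),\qquad X^{t+1}=Y^t-K\widehat Y^{t+1}.
\end{equation}
Here $\Q$ acts on each row, and only its outputs are transmitted.

\section{Proposed Algorithm}
We keep the structure of \aname{} and allow two of its components to be replaced.

\paragraph{Damped Tracker}
Put $\mu=\delta/50$, $a=\frac\mu2\sqrt{\rho/\bw}$, $h=\frac1{2\mu}$ and $K=\frac{\mu^2}{\bw}(\I-\W)$. The tracker performs
\begin{equation}\label{eq:damped}
\begin{aligned}
Y^t&=Z^t+hM^t, & \widehat Y^{t+1}&=\widehat Y^t+\Q(Y^t-\widehat Y^t),\\
M^{t+1}&=(1-a)M^t+aU^t-K\widehat Y^{t+1},\quad & Z^{t+1}&=Z^t+M^{t+1},\\
B^{t+1}&=(1-a)(B^t+U^t), & X^{t+1}&=Z^{t+1}+B^{t+1}.
\end{aligned}
\end{equation}
It starts at time $-T_0\le0$ from $Z=\widehat Y=0$, $X=B=\Xin$ and $M=\frac a{1-a}\Xin$, with $U^t=0$ during the warm-up $t<0$. For the plain tracker we always take $T_0=0$. The look-ahead $hM^t$ is a form of Hessian-driven damping \cite{aabr}; it keeps the momentum from amplifying compression errors. The buffer $B^t$ holds input that has not yet entered $Z^t$.

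\paragraph{Anchors}
A \emph{$(\chi,s)$-anchor}, with $\chi\le s$, is a procedure that draws samples at a point $\theta$ and returns $w$ with
\[
\|\E w-\nabla f_i(\theta)\|\le\chi,\qquad \E\|w-\nabla f_i(\theta)\|^2\le s^2 .
\]
When $p=2$, the \emph{plain anchor} $w=\nabla f_i(\theta;\zeta)$ is a $(0,\sigma)$-anchor. For general $p$, the \emph{robust anchor} draws six independent stochastic gradients $y_0,\dots,y_5$ at $\theta$. Among $y_1,\dots,y_5$, it selects the center $y_*$ of a smallest ball that is centered at one of these five points and contains three of them. It returns
\[
w=y_*+\mathrm{clip}_\tau(y_0-y_*),\qquad \mathrm{clip}_\tau(x)=\min\{1,\tau/\|x\|\}\,x .
\]
The selection rule is from \cite{ny,hs}, and clipping around a center is used in \cite{khj}. Centering removes any dependence on the size of the local gradient.

\paragraph{The Algorithm}
Choose $\eta>0$, $\beta\in[0,1]$ and batch sizes $b_0,b\ge1$. Let $v_i^0$ be the mean of $b_0$ independent anchors at $\theta^0$. Start a \emph{parameter tracker} at $\Xin=0$, and let $\Theta^t$ be its output plus $\mathbf 1(\theta^0)^\top$. Start a \emph{gradient tracker} at $\Xin=V^0$, and let $G^t$ be its output. For $t=0,\dots,T-1$:
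\begin{enumerate}
\item Feed $-\eta G^t$ to the parameter tracker, obtaining $\Theta^{t+1}$.
\item Agent $i$ draws $b$ independent anchors at $\theta_i^{t+1}$, with mean $\mathsf w_i^{t+1}$. Using the first sample $\zeta$ of each anchor, it forms the mean $\mathsf d_i^{t+1}$ of the $b$ differences $\nabla f_i(\theta_i^{t+1};\zeta)-\nabla f_i(\theta_i^t;\zeta)$. It sets
\begin{equation}\label{eq:v}
v_i^{t+1}=(1-\beta)(v_i^t+\mathsf d_i^{t+1})+\beta\,\mathsf w_i^{t+1}.
\end{equation}
\item Feed $V^{t+1}-V^t$ to the gradient tracker, obtaining $G^{t+1}$.
\end{enumerate}
With plain trackers, plain anchors and $b=1$, this is exactly \aname{} \cite[Algorithm~1]{docom}. In every version, an iteration takes two compressed exchanges and at most $6b$ samples per agent.

\subsection{Main Results}
As in \cite{docom}, we measure stationarity and consensus together, and we let $\InitG$ denote the initial gradient size:
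\[
\Err=\frac1T\sum_{t=0}^{T-1}\E\Big[\|\nabla f(\bar\theta^t)\|^2+\frac{L^2}n\sum_{i=1}^n\|\theta_i^t-\bar\theta^t\|^2\Big],\qquad \InitG=\frac1n\E\|V^0\|_F^2 .
\]
For $\mathsf T$ uniform on $\{0,\dots,T-1\}$, smoothness gives $\frac1n\sum_i\E\|\nabla f(\theta_i^{\mathsf T})\|^2\le2\Err$. Define the \emph{gain} of the trackers by
\begin{equation}\label{eq:kappa}
\kappa=\frac7{\gamma\rho}\quad\Big(\text{plain, with }0<\gamma\le\frac\delta{8\bw}\Big),\qquad\quad \kappa=\frac{700}\delta\sqrt{\frac\bw\rho}\quad(\text{damped}).
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:lips}, \ref{ass:mix} and \ref{ass:comp} hold. Run the algorithm with $(\chi,s)$-anchors and either tracker. Put $\hat\beta=\max\{\beta,1/T\}$ and $\Gamma=e^{-T_0/\kappa}\,\InitG$, and suppose that
\[
\nu:=50\,\eta L\max\big\{\kappa,\ (nb\hat\beta)^{-1/2}\big\}\le1 .
\]
Then
\begin{equation}\label{eq:main}
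\Err\le\frac{2\Delta}{\eta T}+6\chi^2+\frac{6s^2}n\Big(\frac\beta b+\frac1{b_0\hat\beta T}\Big)+\nu^2\Big(16\kappa^2\beta^2s^2+\frac{\kappa\Gamma}T\Big).
\end{equation}
If $\beta=0$, the anchor bounds are needed at $\theta^0$ only.
\end{theorem}
The proof is in Section~\ref{sec:pf}. For any $\lambda\ge\kappa$, the choice $\eta=1/(50L\lambda)$, $\beta=1/(nb\lambda^2)$ is admissible and gives
\begin{equation}\label{eq:tuned}
\Err\le\frac{100\lambda L\Delta+\kappa\Gamma}T+\frac{22s^2}{(nb\lambda)^2}+\frac{6s^2}{nb_0}+6\chi^2 .
\end{equation}

\paragraph{The Rate of \aname}
Let $p=2$. For the unmodified algorithm, take $\gamma=\delta/(8\bw)$, $b_0=T$ and $\lambda=\max\{\kappa,(\sigma^2T/(n^2L\Delta))^{1/3}\}$. Then \eqref{eq:tuned} yields, for every $T\ge1$,
\begin{equation}\label{eq:docomrate}
\Err=\BO\left(\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{\bw\,(L\Delta+\InitG)}{\delta\rho\,T}\right).
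\end{equation}
The first two terms are those of an optimal centralized method with $nT$ samples. The corresponding bound in \cite{docom} has the network terms $n\InitG/(\delta^2\rho^4T)$ and $\sigma^2n^{5/3}/(\delta^3\rho^6T^{4/3})$. For \aname, the factor $\rho^{-3}$ questioned in \cite{motef} is therefore not inherent.

\paragraph{Unbounded Variance}
Fix $\epsilon>0$ and put
\[
p'=\frac p{p-1},\qquad \Lambda=\max\{1,65\sigma/\epsilon\},\qquad N=\Lambda^{p'} .
\]
\begin{lemma}\label{lem:anchor}
At any point where the bound in Assumption~\ref{ass:stoc} holds with $\sigma>0$, the robust anchor with $\tau=13\sigma\Lambda^{1/(p-1)}$ is an $(\epsilon/5,\epsilon\sqrt N)$-anchor.
\end{lemma}
The proof is in Appendix~\ref{app:anchor}. The plain anchor satisfies the same bounds when $p=2$ or $\sigma=0$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:lips}, \ref{ass:mix} and \ref{ass:comp} hold. Use these anchors with $b_0\ge30N/n$ and $\eta=1/(50L\lambda)$.
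\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:stoc}, take $\lambda=\max\{\kappa,10\sqrt N/(nb)\}$ and $\beta=1/(nb\lambda^2)$. Then $\Err\le\epsilon^2$ whenever
\[
T\ge C\Big(\frac{L\Delta\sqrt N}{nb\,\epsilon^2}+\frac{\kappa(L\Delta+\Gamma)}{\epsilon^2}\Big).
\]
\item[(b)] If Assumption~\ref{ass:stoc} holds at $\theta^0$ only, take $\lambda=\max\{\kappa,\sqrt{T/(nb)}\}$ and $\beta=0$. Then $\Err\le\epsilon^2$ whenever
\[
T\ge C\Big(\frac{L^2\Delta^2}{nb\,\epsilon^4}+\frac{\kappa(L\Delta+\Gamma)}{\epsilon^2}\Big).
\]
\end{enumerate}
Here $C$ is an absolute constant.
\end{corollary}
\begin{proof}
In (a), the last three terms of \eqref{eq:tuned} sum to at most $(0.22+0.2+0.24)\epsilon^2$. In (b), we have $\nu\le1$ and $\hat\beta T=1$, so \eqref{eq:main} gives \eqref{eq:tuned} without its second term. In both cases $T\ge3(100\lambda L\Delta+\kappa\Gamma)/\epsilon^2$ suffices.
\end{proof}

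\paragraph{Sample and Communication Complexity}
Let $\epsilon^2\le L\Delta$. Use the damped tracker with $T_0=\lceil\kappa\log(1+\InitG/(L\Delta))\rceil$, so that $\Gamma\le L\Delta$. With $b=1$ and $b_0=\lceil30N/n\rceil$, part (a) bounds the number of samples plus exchanges per agent by
\begin{equation}\label{eq:total}
\BO\left(\frac Nn+\frac{L\Delta\sqrt N}{n\epsilon^2}+\frac1\delta\sqrt{\frac\bw\rho}\,\Big[\frac{L\Delta}{\epsilon^2}+\log\Big(1+\frac{\InitG}{L\Delta}\Big)\Big]\right).
\end{equation}
In part (b), the second term becomes $L^2\Delta^2/(n\epsilon^4)$. The logarithm is additive. Since
\[
\InitG\le\frac3n\sum_i\|\nabla f_i(\theta^0)\|^2+n\epsilon^2,
\]
it is dominated by $L\Delta/\epsilon^2$ for all small $\epsilon$.

The agents can also communicate less often. If $\sqrt N\ge n\kappa$, take $b=\lceil\sqrt N/(n\kappa)\rceil$ in (a). The number of samples is then bounded by the first two terms of \eqref{eq:total}, and the number of exchanges by the last term alone.

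\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pf}
The proof treats the trackers and the gradient estimator as input--output systems and bounds their gains in the norm $\nT\cdot$.

\begin{lemma}\label{lem:tracker}
Under Assumptions~\ref{ass:mix} and \ref{ass:comp}, both trackers satisfy the following, with $\kappa$ as in \eqref{eq:kappa} and $\Gamma=e^{-T_0/\kappa}\frac1n\E\|\Xin\|_F^2$:
\begin{align}
&\bar X^0=\bar X^{\mathrm{in}},\qquad \bar X^{t+1}=\bar X^t+\bar U^t, \tag{T1}\label{T1}\\
&\nT{X_o}\le\kappa\nT U+\sqrt{\kappa\Gamma/T}, \tag{T2}\label{T2}\\
&\nT{\partial X}\le7\nT U\quad\text{if }\Xin=0. \tag{T3}\label{T3}
\end{align}
\end{lemma}
The proofs are in Appendices~\ref{app:plain} and \ref{app:damped}. Two features matter. First, in the plain tracker a compression error enters an eigenmode of $K$ multiplied by its eigenvalue $k$, and that mode has memory $1/k$. These factors cancel, which is why $\gamma$ need not shrink with $\rho$. Second, the constant in \eqref{T3} is absolute, so the feedback loop through the two trackers pays $\kappa$ only once.

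Let $R^t$ have rows $r_i^t=v_i^t-\nabla f_i(\theta_i^t)$, and put
\[
A=\chi+\frac s{\sqrt{nb_0\hat\beta T}}+s\sqrt{\frac\beta{nb}} .
\]
\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:lips},
\[
\nT{\bar r}\le A+\frac{L\nT{\partial\Theta}}{\sqrt{nb\hat\beta}},\qquad \nT{\partial V}\le2L\nT{\partial\Theta}+4\beta s .
\]
\end{lemma}
The proof is in Appendix~\ref{app:est}.

\paragraph{Closing the Loop}
All iterates are square integrable by induction, so the norms below are finite. By \eqref{T1}, we have $\bar g^t=\bar v^t$ and $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$. Applying \eqref{T2} and \eqref{T3} to the parameter tracker gives
\begin{equation}\label{eq:theta}
L\nT{\Theta_o}\le\kappa\eta L\nT G\le\frac\nu{50}\nT G,\qquad \nT{\partial\Theta}\le7\eta\nT G .
\end{equation}
Put $S=4\kappa\beta s+\sqrt{\kappa\Gamma/T}$. Applying \eqref{T2} to the gradient tracker, and then Lemma~\ref{lem:est}, gives
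\[
\nT{G_o}\le14\kappa\eta L\nT G+S\le\tfrac12\nT G+S .
\]
Since $\nT G\le\nT{\bar g}+\nT{G_o}$, it follows that
\begin{equation}\label{eq:G}
\nT G^2\le8\big(\nT{\bar g}^2+S^2\big).
\end{equation}
Smoothness, Lemma~\ref{lem:est} and \eqref{eq:theta} also give
\begin{equation}\label{eq:graderr}
\nT{\bar g-\nabla f(\bar\theta)}\le\nT{\bar r}+L\nT{\Theta_o}\le A+\frac{8\nu}{50}\nT G .
\end{equation}
As $\eta\le1/(2L)$, the descent inequality reads
\[
f(\bar\theta^{t+1})\le f(\bar\theta^t)-\frac\eta2\|\nabla f(\bar\theta^t)\|^2-\frac\eta4\|\bar g^t\|^2+\frac\eta2\|\bar g^t-\nabla f(\bar\theta^t)\|^2 .
\]
Sum it over $t<T$, multiply by $2/(\eta T)$, and add $L^2\nT{\Theta_o}^2$. By \eqref{eq:theta}--\eqref{eq:graderr},
\[
\Err+\frac12\nT{\bar g}^2\le\frac{2\Delta}{\eta T}+2A^2+\frac{129\nu^2}{2500}\nT G^2\le\frac{2\Delta}{\eta T}+2A^2+\frac{\nu^2}2\big(\nT{\bar g}^2+S^2\big).
\]
Since $\nu\le1$, the terms in $\nT{\bar g}^2$ can be dropped. Finally, $A^2$ is at most three times the sum of the squares of its terms, and $S^2/2\le16\kappa^2\beta^2s^2+\kappa\Gamma/T$. This proves \eqref{eq:main}.\qed

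\section{Lower Bounds}
\paragraph{Tightness for \aname}
Suppose that the gradients are exact and $\InitG\le H^3L\Delta$ for some $H\ge1$. With $\gamma=\delta/(8\bw)$, $\beta=1$ and $\eta=1/(50L\kappa H)$, Theorem~\ref{th:main} gives
\[
\Err\le\frac{101\kappa HL\Delta}T=\BO\Big(\frac{\bw HL\Delta}{\delta\rho T}\Big).
\]
This is sharp in every parameter, on every network.

\begin{theorem}\label{th:tight}
Let $\rho$ and $\bw$ be the smallest and largest nonzero eigenvalues of $\I-\W$. Suppose that $\ell:=\lfloor\bw/(2\delta\rho)\rfloor\ge2$, and let $H\ge1$. For any $\eta,\gamma>0$ and $\beta\in[0,1]$, there are a compressor satisfying Assumption~\ref{ass:comp} and noiseless $L$-smooth quadratics, with $f(\theta^0)-\inf f\le\Delta$ and $\InitG\le H^3L\Delta$, on which \aname{} behaves as follows.
\begin{enumerate}
\item[(a)] If $\gamma>2\delta/\bw$, the sequence $\frac1n\sum_i\|\nabla f(\theta_i^t)\|^2$ is unbounded.
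\item[(b)] If $\gamma\le2\delta/\bw$, then for all $T\ge\ell H+1$,
\[
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\|\nabla f(\theta_i^t)\|^2\ge\frac{\ell HL\Delta}{648\,T}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:tight}. In particular, a factor below $\bw/(\delta\rho)$ requires changing the algorithm.

\paragraph{Optimality of the Damped Variant}
An algorithm is \emph{zero-respecting} if it starts at $\theta^0=0$ and each agent queries and compresses only vectors supported on coordinates that it knows. A coordinate becomes known to an agent when it is nonzero in a gradient the agent computes or in a message it receives. The output may use any coordinate known to some agent. Each sample is evaluated at finitely many points, chosen before it is drawn. In one exchange, each agent sends one compressed vector to each neighbor. Our algorithms belong to this class when the compressor does not enlarge supports.

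\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\epsilon^2\le cL\Delta$, $\delta\in(0,1]$ and $\ell\ge1$, and let $n$ be a multiple of $4\ell$. Put $\underline N=\max\{1,\sigma/(92\epsilon)\}^{p'}$. There are a network with $\bw=1$ and $\rho=\sin^2(\pi/(4\ell))$, and a compressor satisfying Assumption~\ref{ass:comp}, for which the following holds.

Suppose that a zero-respecting algorithm returns $\hat\theta$ with $\E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ on all instances satisfying Assumptions~\ref{ass:lips} and \ref{ass:stoc}, $f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le L\Delta$. Then its budgets are at least
\[
\frac{cL\Delta}{\delta\sqrt\rho\,\epsilon^2}\ \text{ exchanges}\qquad\text{and}\qquad \frac cn\Big(\underline N+\frac{L\Delta\sqrt{\underline N}}{\epsilon^2}\Big)\ \text{ samples per agent.}
\]
If Assumption~\ref{ass:stoc} is imposed at $0$ only, the sample budget is at least $\frac cn(\underline N+L^2\Delta^2/\epsilon^4)$.
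\end{theorem}
The ratio $N/\underline N$ is bounded in terms of $p$. Hence every term of \eqref{eq:total} except the additive logarithm is necessary, and likewise for part (b) of Corollary~\ref{cor:main}. The proof, in Appendix~\ref{app:lower}, assembles known devices: the chain function and noisy oracle of \cite{carmon,arjevani} (see also \cite{fradin,fazla}), the splitting of a chain between distant agents \cite{scaman,lu}, and the erasure compressor of \cite{huang}. The last two were combined for online learning in \cite{yang}.

\section{Conclusions}
The network factor of \aname{} is $\bw/(\delta\rho)$. With a damped gossip step and a robust anchor, the method attains the optimal cost without a bounded variance assumption, apart from an additive warm-up. We have not shown that this warm-up is necessary. Theorem~\ref{th:lower} is limited to zero-respecting algorithms and a worst-case family of networks, and our tunings assume known bounds on the problem parameters. Parameter-free versions and time-varying graphs are left open.

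\appendix
\section{Deferred Proofs for the Upper Bounds}
Let $\psi_1=\mathbf 1/\sqrt n,\psi_2,\dots,\psi_n$ be orthonormal eigenvectors of $\W$. The $j$th \emph{mode} of a matrix $X$ is $X^\top\psi_j\in\RR^d$. The squared norms of the modes sum to $\|X\|_F^2$, and those with $j\ge2$ sum to $\|X_o\|_F^2$. We use Young's inequality in the following form: a causal convolution multiplies the $\ell^2$ norm on $\{0,\dots,T-1\}$ by at most the $\ell^1$ norm of its kernel. For both trackers, put $E^t=\widehat Y^{t+1}-Y^t$. Assumption~\ref{ass:comp}, applied conditionally, gives
\begin{equation}\label{eq:E}
\E\|E^t\|_F^2\le(1-\delta)\,\E\|Y^t-\widehat Y^t\|_F^2,\qquad Y^{t+1}-\widehat Y^{t+1}=\partial Y^t-E^t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tracker} for the Plain Tracker}\label{app:plain}
Property \eqref{T1} follows from $\mathbf 1^\top K=0$. In this subsection, let $\mu=\gamma\bw\le\delta/8$ and $\iota=\sqrt{\Gamma/T}$. Let $J^t=K\widehat Y^{t+1}=K(X^t+U^t+E^t)$ be the gossip correction.

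In a mode $j\ge2$, the eigenvalue $k$ of $K$ lies in $[\gamma\rho,\mu]$, and \eqref{eq:plain} reads
\[
x^{t+1}=(1-k)x^t+(1-k)u^t-ke^t .
\]
Split $x$ into its responses to $x^0$, $u$ and $e$. On every sample path, their $\ell^2$ norms are at most
\[
\|x^0\|/\sqrt k,\qquad \tfrac{1-k}k\|u\|_{\ell^2},\qquad \|e\|_{\ell^2}.
\]
The three corresponding parts of $k(x+u+e)$ have norms at most $\sqrt k\|x^0\|$, $\|u\|_{\ell^2}$ and $2k\|e\|_{\ell^2}$. The first mode of $J$ is zero. For each part, sum the squares over modes and take expectations. The triangle inequality then gives
\begin{equation}\label{eq:XJ}
\nT{X_o}\le\frac\iota{\sqrt{\gamma\rho}}+\frac{\nT U}{\gamma\rho}+\nT E,\qquad \nT J\le\sqrt\mu\,\iota+\nT U+2\mu\nT E .
\end{equation}

Next, $Y^0-\widehat Y^0=\Xin+U^0$, and $Y^t-\widehat Y^t=U^t-J^{t-1}-E^{t-1}$ for $t\ge1$. Write $|\cdot|$ for the root mean square Frobenius norm, and put $r=\sqrt{1-\delta}$ and $J^{-1}=0$. Iterating \eqref{eq:E} gives
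\[
|E^t|\le r^{t+1}|\Xin|+\sum_{j=0}^tr^{t-j+1}\big(|U^j|+|J^{j-1}|\big).
\]
Since $\sum_{t\ge1}r^{2t}\le1/\delta$ and $\sum_{t\ge1}r^t\le2/\delta$, we get $\nT E\le\iota/\sqrt\delta+\frac2\delta(\nT U+\nT J)$. As $\mu\le\delta/8$, this implies
\[
2\mu\nT E\le\sqrt\mu\,\iota+\tfrac12\big(\nT U+\nT J\big).
\]
Combining with the second bound in \eqref{eq:XJ} yields
\[
\nT J\le4\sqrt\mu\,\iota+3\nT U,\qquad \nT E\le\frac{3\iota}{2\sqrt\mu}+\frac{\nT U}\mu .
\]
Since $\mu\ge\gamma\rho$, the first bound in \eqref{eq:XJ} becomes $\nT{X_o}\le2.5\,\iota/\sqrt{\gamma\rho}+2\nT U/(\gamma\rho)$, which implies \eqref{T2}. Finally $\partial X=U-J$, so $\nT{\partial X}\le4\nT U$ when $\Xin=0$.\qed

\subsection{Proof of Lemma~\ref{lem:tracker} for the Damped Tracker}\label{app:damped}
Here $\mu=\delta/50$, $a\le\mu/2\le1/100$ and $\kappa=7/a$. By induction, $\bar M^{t+1}=a(\bar B^t+\bar U^t)=\frac a{1-a}\bar B^{t+1}$. Therefore $\bar X^{t+1}-\bar X^t=\bar M^{t+1}+\bar B^{t+1}-\bar B^t=\bar U^t$, which gives \eqref{T1}.

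\paragraph{One Mode}
The eigenvalue $k$ of $K$ is $0$ in the first mode and lies in $[4a^2,\mu^2]$ in the others. Put $D=a+hk$. Then \eqref{eq:damped} reads
\[
m^+=(1-D)m-kz+F,\qquad z^+=z+m^+,\qquad F=au-ke .
\]
Always $a\le D\le\mu$. For $k>0$ we also have $k\le D\le\sqrt k$, because $h\ge1$ and both $a$ and $hk$ are at most $\sqrt k/2$. Define
\[
P(z,m)=k\|z\|^2+(D-k)\langle z,m\rangle+(1-D)\|m\|^2\quad(k>0),\qquad P(z,m)=\|m\|^2\quad(k=0).
\]
For $k>0$, the cross term is at most $\frac12(k\|z\|^2+\|m\|^2)$ in absolute value. So in all modes
\begin{equation}\label{eq:Plow}
P\ge\tfrac49\big(k\|z\|^2+\|m\|^2\big),
\end{equation}
and $\sqrt P$ is a seminorm. If $k>0$ and $F=0$, then
\[
P(z^+,m^+)=k\|z\|^2+\langle m^+,(k+D)z+m^+\rangle=k\|z\|^2+\langle(1-D)m-kz,\,Dz+(1-D)m\rangle=(1-D)P(z,m).
\]
If $k=0$ and $F=0$, the factor is $(1-D)^2$. Also $P(F,F)=\|F\|^2$ and $k=2\mu(D-a)$. The triangle inequality thus gives
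\[
\sqrt{P^+}\le\Big(1-\frac D2\Big)\sqrt P+\frac a2\cdot2\|u\|+\frac{D-a}2\cdot4\mu\|e\| .
\]
The three weights sum to one. Squaring by convexity and multiplying by $2/D$, we obtain
\begin{equation}\label{eq:Pstep}
\frac2DP^+\le\frac2DP-P+4\|u\|^2+16\mu^2\|e\|^2 .
\end{equation}
The transmitted variable changes by $y^+-y=(1-(1+h)D)m-(1+h)kz+(1+h)F$. Since $1+h\le1/\mu$, the norm of this change is at most $\|m\|+\sqrt k\|z\|+\frac12\|u\|+\mu\|e\|$. By \eqref{eq:Plow} and Cauchy--Schwarz,
\begin{equation}\label{eq:ystep}
\|y^+-y\|^2\le11\big(P+\|u\|^2+\mu^2\|e\|^2\big).
\end{equation}

\paragraph{Potential Function}
Indexing the modes by $j$, put
\[
\Pi^t=\E\sum_jP_j^t,\qquad \Pot^t=\E\Big[\sum_j\frac2{D_j}P_j^t+\frac\delta{44}\|E^t\|_F^2\Big].
\]
By \eqref{eq:E}, $\E\|E^{t+1}\|_F^2\le(1-\frac\delta2)\E\|E^t\|_F^2+\frac2\delta\E\|\partial Y^t\|_F^2$. Combine this with \eqref{eq:Pstep} and \eqref{eq:ystep}. Since $\frac{\delta^2}{88}-16.5\mu^2\ge\frac{\delta^2}{220}$, we obtain
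\begin{equation}\label{eq:Vstep}
\Pot^{t+1}\le\Pot^t-\frac12\Pi^t-\frac{\delta^2}{220}\E\|E^t\|_F^2+5\,\E\|U^t\|_F^2 .
\end{equation}
The two subtracted terms total at least $\frac a4\Pot^t$, because $D_j\ge a$ and $\delta/5\ge a/4$. So each warm-up step contracts $\Pot$ by the factor $1-a/4\le e^{-1/\kappa}$. At the start, $Z=\widehat Y=0$, and hence
\[
\Pot^{-T_0}\le\Big(\frac2a+\frac{\delta h^2}{44}\Big)\frac{a^2}{(1-a)^2}\,\E\|\Xin\|_F^2\le2.2\,a\,\E\|\Xin\|_F^2 .
\]
Thus $\Pot^0\le2.2\,an\Gamma$. Likewise $\E\|B^0\|_F^2\le n\Gamma$. Summing \eqref{eq:Vstep} over $0\le t<T$ and using $\Pot^T\ge\Pi^T$ gives
\begin{equation}\label{eq:Pisum}
\frac1{nT}\sum_{t=0}^T\Pi^t\le\frac{4.4\,a\Gamma}T+10\nT U^2 .
\end{equation}

\paragraph{Conclusion}
By \eqref{eq:Plow}, $\E\|Z_o^t\|_F^2\le\frac9{16a^2}\Pi^t$. By Young's inequality, $\nT B\le\sqrt{\Gamma/(aT)}+\nT U/a$. With \eqref{eq:Pisum},
\[
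\nT{X_o}\le\Big(\tfrac34\sqrt{4.4}+1\Big)\sqrt{\frac\Gamma{aT}}+\Big(\tfrac34\sqrt{10}+1\Big)\frac{\nT U}a .
\]
The first coefficient is below $\sqrt7$ and the second is below $7$, so \eqref{T2} holds.

Now let $\Xin=0$. Since $\partial Z^t=M^{t+1}$, \eqref{eq:Plow} and \eqref{eq:Pisum} give $\nT{\partial Z}\le\frac32\sqrt{10}\nT U$. Moreover $\partial B^t=U^t-a\sum_{j=0}^t(1-a)^{t-j}U^j$, so $\nT{\partial B}\le2\nT U$. Adding these proves \eqref{T3}.\qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
Let $\E_t$ denote expectation given everything before step 2 of iteration $t$, including $\Theta^{t+1}$. Put $\xi_i^0=v_i^0-\E v_i^0$ and
\[
\xi_i^{t+1}=(1-\beta)(\mathsf d_i^{t+1}-\E_t\mathsf d_i^{t+1})+\beta(\mathsf w_i^{t+1}-\E_t\mathsf w_i^{t+1}).
\]
Since $\E_t\mathsf d_i^{t+1}=\nabla f_i(\theta_i^{t+1})-\nabla f_i(\theta_i^t)$, the update \eqref{eq:v} gives
\[
r_i^{t+1}=(1-\beta)r_i^t+\xi_i^{t+1}+\beta\big(\E_t\mathsf w_i^{t+1}-\nabla f_i(\theta_i^{t+1})\big).
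\]
Hence $r_i^t$ equals $\tilde r_i^t:=\sum_{j=0}^t(1-\beta)^{t-j}\xi_i^j$ plus a convex combination of anchor biases. That combination has norm at most $\chi$.

The $\xi_i^j$ are martingale differences in $j$ and are conditionally independent across agents. They are therefore pairwise orthogonal in $L^2$. Their sizes satisfy $\E\|\xi_i^0\|^2\le s^2/b_0$ and
\[
\Big(\frac1{nT}\sum_{t=0}^{T-1}\sum_i\E\|\xi_i^{t+1}\|^2\Big)^{1/2}\le\frac{L\nT{\partial\Theta}+\beta s}{\sqrt b}.
\]
As $\sum_{j<T}(1-\beta)^{2j}\le1/\hat\beta$ and $\beta\le\hat\beta$, orthogonality in time gives
\[
\nT{\widetilde R}\le\frac s{\sqrt{b_0\hat\beta T}}+\frac{L\nT{\partial\Theta}}{\sqrt{b\hat\beta}}+s\sqrt{\frac\beta b}.
\]
Orthogonality across agents gives $\nT{\bar r}\le\chi+\nT{\widetilde R}/\sqrt n$, which is the first claim.

For the second claim, write
\[
\partial v_i^t=(1-\beta)\mathsf d_i^{t+1}+\beta\big(\nabla f_i(\theta_i^{t+1})-\nabla f_i(\theta_i^t)\big)+\beta\big(\mathsf w_i^{t+1}-\nabla f_i(\theta_i^{t+1})\big)-\beta r_i^t .
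\]
This gives $\nT{\partial V}\le L\nT{\partial\Theta}+\beta s+\beta\nT R$. Since $\chi\le s$ and $\hat\beta T\ge1$, we have $\nT R\le3s+L\nT{\partial\Theta}/\sqrt{\hat\beta}$, and the claim follows. When $\beta=0$, no anchor after the initial batch enters these bounds.\qed

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
Write $g=\nabla f_i(\theta)$, and let $\varrho$ be the third smallest of $\|y_1-g\|,\dots,\|y_5-g\|$. Three of the five points lie within $\varrho$ of $g$, so the selected ball has radius at most $2\varrho$. That ball contains three of the five points, and hence one of these three. Therefore $\|y_*-g\|\le3\varrho$.

By Markov's inequality and a union bound over triples, $\mathbb P(\varrho>x)\le10(\sigma/x)^3$. Integrating gives $\E\varrho^2\le3\cdot10^{2/3}\sigma^2\le14\sigma^2$. It follows that
\[
\E\|y_*-g\|^2\le(12\sigma)^2,\qquad \E\|y_0-y_*\|^p\le(13\sigma)^p .
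\]
For every $x$, we have $\|x-\mathrm{clip}_\tau(x)\|\le\|x\|^p\tau^{1-p}$ and $\|\mathrm{clip}_\tau(x)\|^2\le\|x\|^p\tau^{2-p}$. Apply these to $x=y_0-y_*$. Since $\E y_0=g$,
\[
\|\E w-g\|\le\E\|w-y_0\|\le(13\sigma)^p\tau^{1-p}=13\sigma/\Lambda\le\epsilon/5 .
\]
Since $(2-p)/(p-1)=p'-2\ge0$,
\[
\big(\E\|w-g\|^2\big)^{1/2}\le12\sigma+13\sigma\Lambda^{p'/2-1}\le25\sigma\sqrt N/\Lambda\le\epsilon\sqrt N .
\]
This proves the lemma.\qed

\section{Deferred Proofs for the Lower Bounds}
\subsection{Proof of Theorem~\ref{th:tight}}\label{app:tight}
Take $d=1$, $\theta^0=0$ and
\[
f_i(\theta)=\tfrac L2\theta^2+(c_0+c_1u_i)\theta,\qquad c_0^2=L\Delta/2,\qquad c_1^2=H^3L\Delta/2 .
\]
Here $u\perp\mathbf 1$ is an eigenvector of $\W$ with $\|u\|^2=n$, chosen below. Then $f(0)-\inf f=\Delta/4$ and $\InitG=c_0^2+c_1^2\le H^3L\Delta$. The gradients are exact, so $v_i^t=\nabla f_i(\theta_i^t)$ for every $\beta$.

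Our compressors are scalar multiples of the identity. Hence $\Theta^t=\bar\theta^t\mathbf 1+\vartheta^tu$ and $G^t=\bar g^t\mathbf 1+g^tu$, with $\vartheta^0=0$ and $g^0=c_1$. The average follows gradient descent on $f$, so
\begin{equation}\label{eq:split}
\frac1n\sum_i|\nabla f(\theta_i^t)|^2=(1-\eta L)^{2t}c_0^2+(L\vartheta^t)^2 .
\end{equation}

\paragraph{Part (a)}
Let $u$ belong to the eigenvalue $\bw$ of $\I-\W$, and put $k=\gamma\bw>2\delta$. Take $\Q(x)=(1+r)x$ with $r=\sqrt{1-\delta}$, which satisfies Assumption~\ref{ass:comp}. Write $\tilde x(z)=\sum_{t\ge0}x^tz^{-t}$. All sequences obey linear recursions, so these series converge for large $|z|$.

In the mode $u$, \eqref{eq:plain} gives $\hat y^{t+1}=-r\hat y^t+(1+r)y^t$. Consequently
\[
z(\tilde x-x^0)=\mathcal A\,\tilde y,\qquad \mathcal A(z)=1-\frac{k(1+r)z}{z+r}.
\]
For the two trackers, this says $(z-\mathcal A)\tilde\vartheta=-\eta\mathcal A\tilde g$ and $(z-\mathcal A)\tilde g=c_1z+L\mathcal A(z-1)\tilde\vartheta$. Eliminating $\tilde g$,
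\begin{equation}\label{eq:ztr}
\mathcal P\,\tilde\vartheta=-\eta c_1z\mathcal A,\qquad \mathcal P(z)=(z-\mathcal A)^2+\eta L\mathcal A^2(z-1).
\end{equation}
We have $\mathcal A(-1)=1-k(1+r)^2/\delta<-1$, and $\mathcal A$ is continuous and bounded on $(-\infty,-1]$. So $\mathcal A(z_0)=z_0$ for some $z_0<-1$. Then $\mathcal P(z_0)<0$, while $\mathcal P(z)\to+\infty$ as $z\to-\infty$. Thus $\mathcal P(z_1)=0$ for some $z_1<-1$. Moreover $\mathcal A(z_1)\ne0$, since otherwise $\mathcal P(z_1)=z_1^2$.

If $\vartheta^t$ were bounded, \eqref{eq:ztr} would extend analytically to $|z|>1$ and would fail at $z_1$. So $\vartheta^t$ is unbounded, and \eqref{eq:split} proves (a).

\paragraph{Part (b)}
Let $u$ belong to the eigenvalue $\rho$, and let $\Q$ be the identity. If $\eta L\le1/(\ell H)$, then $(1-\eta L)^{2t}\ge1/16$ for $0\le t\le\ell H$. In that case \eqref{eq:split} sums over $t<T$ to at least $\ell HL\Delta/32$.

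Suppose instead that $\eta L>1/(\ell H)$. Put $k=\gamma\rho\le1/\ell$ and $\alpha=1-k\ge1/2$. The iteration is
\[
\vartheta^{t+1}=\alpha(\vartheta^t-\eta g^t),\qquad g^{t+1}=\alpha\big(g^t+L(\vartheta^{t+1}-\vartheta^t)\big).
\]
Eliminating $g$, with $\vartheta^{-1}=0$, gives
\[
\vartheta^{t+1}-2\alpha\vartheta^t+\alpha^2\vartheta^{t-1}+\alpha^2\eta L(\vartheta^t-\vartheta^{t-1})=-\alpha\eta c_1\,\mathbf 1_{\{t=0\}}\qquad(t\ge0).
\]
Multiply by $\phi_t=\max\{0,1-t/\ell\}^2$ and sum over $t\ge0$. This yields $-\alpha\eta c_1=\sum_{t=1}^\ell\omega_t\vartheta^t$, where
\[
\omega_t=(\phi_{t-1}-2\phi_t+\phi_{t+1})+(2k+\alpha^2\eta L)(\phi_t-\phi_{t+1})+k^2\phi_{t+1}.
\]
The second difference lies in $[0,2/\ell^2]$ and the first in $[0,2/\ell]$. Hence $0\le\omega_t\le7/\ell^2+2\eta L/\ell\le9H\eta L/\ell$. By Cauchy--Schwarz,
\[
\sum_{t=1}^\ell(L\vartheta^t)^2\ge\frac{\ell\alpha^2c_1^2}{81H^2}\ge\frac{\ell HL\Delta}{648}.
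\]
Together with \eqref{eq:split}, this proves (b).\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
For $x\in\RR^d$, let $\prog_a(x)$ be the largest $j$ with $|x_j|>a$, or $0$ if there is none. We use the function $F=\sum_{j=1}^dF_j$ of \cite{carmon}, whose \emph{links} are
\[
F_1=-\Psi(1)\Phi(x_1),\qquad F_j=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(j\ge2).
\]
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-y^2/2}dy$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Both functions and their first two derivatives are bounded. By \cite[Lemma~2]{arjevani}:
\begin{itemize}
\item $F(0)-\inf F\le12d$, the gradient $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$;
\item $\prog_0(\nabla F(x))\le\prog_{1/2}(x)+1$;
\item $\|\nabla F(x)\|>1$ whenever $\prog_1(x)<d$.
\end{itemize}
For a scale $\alpha>0$, set
\[
f(\theta)=\frac{2\epsilon}\alpha F(\alpha\theta),\qquad d=\Big\lfloor\frac{\alpha\Delta}{24\epsilon}\Big\rfloor .
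\]
Then $f(0)-\inf f\le\Delta$, and $\|\nabla f(\theta)\|>2\epsilon$ whenever $\theta_d=0$. A successful algorithm must therefore discover coordinate $d$ with probability greater than $1/2$. In all instances below, $\|\nabla f_i(0)\|=\BO(\epsilon)$, so the condition on initial gradients holds when $c$ is small.

\paragraph{Exchanges}
Arrange the agents in $4\ell$ equal groups around a cycle. Let $\W$ be the Kronecker product of the lazy random walk on this cycle with uniform averaging inside a group. Its eigenvalues are $\cos^2(\pi j/(4\ell))$ and $0$. Thus $\bw=1$ and $\rho=\sin^2(\pi/(4\ell))\ge1/(4\ell^2)$. In each exchange, let $\Q$ be the identity for all agents with probability $\delta$, and zero for all agents otherwise.

Give the agents in groups $1,\dots,\ell$ the loss $\frac{8\epsilon}\alpha\sum_{j\text{ odd}}F_j(\alpha\theta)$. Give those in groups $2\ell+1,\dots,3\ell$ the same sum over even $j$, and give the others zero. The average loss is $f$, and all gradients are exact. Links of equal parity involve disjoint coordinates, so every local loss is $8C_1\epsilon\alpha$-smooth for an absolute constant $C_1$. Choose $\alpha=L/(8C_1\epsilon)$. For small $c$, we then have $d\ge2$ and $d=\Omega(L\Delta/\epsilon^2)$.

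For $j\ge2$, the link $F_j$ vanishes identically where $|x_{j-1}|<1/2$. So a gradient can reveal coordinate $j$ only to an agent that holds link $j$ and, if $j\ge2$, already knows coordinate $j-1$. Holders of consecutive links are more than $\ell$ edges apart. Reaching coordinate $d$ therefore takes at least $(d-1)\ell$ successful exchanges. By Markov's inequality, a budget of at most $(d-1)\ell/(2\delta)$ exchanges achieves this with probability at most $1/2$. Since $\ell\ge1/(2\sqrt\rho)$, the first bound follows.

\paragraph{Samples}
Now all agents have the same loss. Each sample is $z\sim\mathrm{Bernoulli}(q)$, for which $\E|z/q-1|^p\le2(1-q)q^{1-p}$. If $q=1/\underline N$, then any noise of the form $(z/q-1)y$ with $\|y\|\le46\epsilon$ satisfies Assumption~\ref{ass:stoc}. Let $\mathsf S$ be the sample budget per agent.

First take $q=1/\underline N$ and the scalar loss $\frac L2\theta^2-2\epsilon\theta$, with oracle $L\theta-2\epsilon z/q$. This instance is admissible. All agents stay at $0$, where the gradient has norm $2\epsilon$, until some sample equals $1$. Hence
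\begin{equation}\label{eq:est}
n\mathsf S\ge\underline N/2 .
\end{equation}

Next we use the chain, with a variant of the oracle in \cite{arjevani}. Define $H:\RR^d\to\RR^d$ by $H_1=0$ and
\[
H_j(x)=\max\Big\{0,\ 1-2\max_{l\ge j}|x_l|\Big\}\,\nabla_jF(x)\qquad(j\ge2).
\]
Only coordinate $\prog_{1/2}(x)+1$ of $H(x)$ can be nonzero, so $\|H\|\le23$. Each $H_j$ is $198$-Lipschitz, and $H(x)-H(y)$ has at most two nonzero entries. Thus $H$ is $281$-Lipschitz. The oracle
\[
\nabla f(\theta;z)=2\epsilon\big[\nabla F(\alpha\theta)+(z/q-1)H(\alpha\theta)\big]
\]
is unbiased. With $\alpha=L\sqrt q/(562\epsilon)$ it satisfies Assumption~\ref{ass:lips}, and $d=\lfloor L\Delta\sqrt q/(C_2\epsilon^2)\rfloor$ with $C_2=24\cdot562$.

A sample with $z=0$ cannot raise the largest known coordinate, except from $0$ to $1$. A sample with $z=1$ raises it by at most one. If $d\ge2$, reaching coordinate $d$ needs $d-1$ samples equal to $1$, so Markov's inequality gives
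\begin{equation}\label{eq:chain}
n\mathsf S\ge\frac{d-1}{2q}.
\end{equation}
Take $q=1/\underline N$. If $d\ge2$, then \eqref{eq:chain} gives $n\mathsf S=\Omega(L\Delta\sqrt{\underline N}/\epsilon^2)$. If $d<2$, then $L\Delta\sqrt{\underline N}/\epsilon^2<2C_2\underline N$, and \eqref{eq:est} gives the same conclusion. Together with \eqref{eq:est}, this proves the sample bound under Assumption~\ref{ass:stoc}.

Finally, $H(0)=0$, so the oracle is noiseless at the initial point for every $q$. If the moment bound is imposed only there, choose $\sqrt q=2C_2\epsilon^2/(L\Delta)$, which is at most $1$ for small $c$. Then $d=2$, and \eqref{eq:chain} gives $n\mathsf S=\Omega(L^2\Delta^2/\epsilon^4)$. The bound \eqref{eq:est} still applies, which completes the proof.\qed

\end{document}
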